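# Age Splitting Is Optimal: The Minimum Age of Information of Bufferless Random Access with Sensing Mini Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much mini slots can reduce the Age of Information (AoI) on a collision channel. In each slot, each of $n$ bufferless sources is independently ready with probability $\varepsilon$. Only ready sources may emit, and $K$ busy/idle mini slots precede the data slot. For every $n$, $\varepsilon$, $K$ and finite horizon, we prove that *age splitting*, a binary search over $2^K$ state-dependent age levels, is optimal among all policies, including centralized ones. For fixed $K$, with $\varepsilon\to0$ and $n\varepsilon\to\infty$, the minimum average AoI scales as $n/(2q_{2^K})$, where $q_0=0$ and $q_L=e^{q_{L-1}-1}$. This is $0.9408n$ with one mini slot and $0.5303n$ with five. We also find the exact constant when $n\varepsilon$ tends to any sufficiently large finite limit. For one mini slot, the results also hold under the private success feedback of Mini Slotted Threshold ALOHA (MiSTA).

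## I. Introduction

Large monitoring networks share a channel by random access, and the freshness of their data is measured by the Age of Information. A short contention phase ahead of each packet prevents many collisions. The designer must then decide who signals in each mini slot, how the outcomes are used, and how these choices depend on the ages. This paper solves that design problem for bufferless sources and busy/idle sensing.

Threshold ALOHA [2] silences the sources whose ages are small, and its optimized AoI scales as $1.4169n$ [3]. Adaptive thinning gives $en/2$ [4]. Ahmetoglu, Yavascan and Uysal [1] added one mini slot and obtained $0.9641n$ with MiSTA. They also gave a lower bound of about $0.9407n$ for that particular protocol. Their simulations with 32 mini slots gave $0.531n$, and they left the analysis of multiple mini slots open. Fresh-CSMA [6] uses age-dependent backoff timers. Sources that can transmit with certainty in any slot can instead organize themselves into round robin [5], so the problem studied here arises when access is sporadic.

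Priority levels are an established contention tool. Tay, Jamieson and Balakrishnan [7] and Shah, Mehta and Yim [8] optimized their sizes for timer schemes, and the recursion for $q_L$ is that of [8, Thm. 2]. Searching the levels by bisection underlies tournament protocols [9] and opportunistic splitting [10]. These works optimize within a family of protocols. A general protocol may poll overlapping sets, readmit sources that have lost, and give the data slot to sources that never signaled. The closest converse we know is that of Anantharam and Varaiya [11], who showed that threshold questions find the largest of $n$ random variables fastest under a richer feedback. We know of no earlier converse giving the exact AoI achievable with mini slots.

Our contributions, for the model of Section II, are as follows:

- For arbitrary nonnegative source values, a binary search over value levels maximizes the expected value of the delivered packet among all protocols (Theorem 1).
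- Age splitting is exactly optimal for every network size, finite horizon and symmetric nondecreasing age penalty (Theorem 2).
- When $\varepsilon\to0$ and $n\varepsilon\to\infty$, the minimum AoI is $(1+o(1))n/(2q_{2^K})$ (Theorem 3). A distributed policy attains it with one broadcast success bit per data slot (Proposition 2).
- When $n\varepsilon\to\alpha$ and $\alpha$ exceeds a constant depending on $K$, fixed level sizes are asymptotically optimal, and we give the minimum AoI (Theorem 4).
- For $K=1$, these statements hold with the mini slot feedback of MiSTA (Proposition 1). In the regime of Theorem 3, collision detection is worth at most two further sensing mini slots (Proposition 3).

Section II describes the model. Section III defines age splitting and proves its optimality. Section IV treats collision detection, Section V gives numerical values, and Section VI concludes.

## II. System Model

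There are $n$ synchronized sources and one access point. In each slot, each source is *ready* with probability $\varepsilon\in(0,1)$, independently of everything else. A ready source holds a fresh packet, which is discarded if it is not delivered in that slot. The other sources are silent. This describes Bernoulli arrivals without buffers. It also describes generate-at-will sources that first toss a coin to decide whether to contend, as in MiSTA, where $\varepsilon=\tau_1$.

A slot consists of $K$ mini slots and a data slot. After each mini slot, everyone learns without error whether it was busy or idle. A *protocol* assigns a set $B_\sigma$ of sources to each busy/idle string $\sigma$ of length at most $K$. After the outcomes $\sigma$, the ready members of $B_\sigma$ send a beacon if $|\sigma|<K$, and send data if $|\sigma|=K$. A source *wins* if it alone sends data.

A *policy* chooses a protocol for each slot, possibly at random. It may use the entire past of the network, but it does not know who is currently ready. Distributed policies are special cases, since private coins can be drawn in advance and handed to the central decision maker.

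Ages start from $A_i[0]=1$. If source $i$ wins slot $t$, then $A_i[t+1]=1$; otherwise $A_i[t+1]=A_i[t]+1$. The average AoI is
$$
\Delta=\liminf_{T\to\infty}\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E A_i[t],
$$
and $\Delta^*$ is its infimum over all policies. Throughout,
$$
L=2^K,\qquad \theta=1-\varepsilon,\qquad \lambda=-\ln\theta .
$$

## III. Age Splitting

Rank the sources from $1$ to $n$ and choose integers $0=k_0\le k_1\le\dots\le k_L\le n$. Level $j$ consists of the ranks in $(k_{j-1},k_j]$. One mini slot can test whether any source of rank at most $k_j$ is ready. Thus $K$ mini slots find, by bisection, the first level containing a ready source, with level $L$ as the default. The ready sources of that level send data.

We call this a *splitting protocol*. Rank $i$ wins with probability
$$
p_i=\varepsilon\theta^{k_j-1}\quad(k_{j-1}<i\le k_j),\qquad p_i=0\quad(i>k_L).\tag{1}
$$
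The sequence $p_i$ is nonincreasing. We write $Q_k=p_1+\dots+p_k$.

*Age splitting* ranks the sources from oldest to youngest. Each source can track its own rank if acknowledgments announce the rank of the winner.

### A. Optimal Contention in a Single Slot

Give source $i$ a value $V_i\ge0$. The *reward* of a protocol is the expected value of the winner, counted as zero if nobody wins. Let $\xi$ be the set of ready sources. We use only one property of busy/idle sensing.

**Definition 1.** A *persistent rule* consists of sets $B_1,\dots,B_L$, called groups, and a map $\varphi$ from ready sets to $\{0,1,\dots,L\}$ such that
$$
\varphi(\xi)=\ell\ge1\ \Longrightarrow\ \varphi(\xi\cup W)=\ell\quad\text{for all }W\subseteq B_\ell .
$$
Source $i$ wins if $\varphi(\xi)=\ell\ge1$ and $\xi\cap B_\ell=\{i\}$.

Every protocol is a persistent rule. For each of the $L$ complete outcome strings $\sigma$, let $O_\sigma$ be the union of the sets found idle along $\sigma$, and take $B_\sigma\setminus O_\sigma$ as the group. This does not alter the winner, because $O_\sigma$ contains no ready source when $\sigma$ occurs. Making further sources outside $O_\sigma$ ready changes no outcome.

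We first remove the overlaps between groups and then rearrange the groups by value. The first step uses a form of Myerson's ironing [12], constructed as in the decomposition of polymatroids [13]. For a set $W$, put
$$
v(W)=\frac{\varepsilon}{\theta}\sum_{i\in W}V_i .
$$

**Lemma 1.** *Every nonempty set $B$ has a partition $P_1,\dots,P_m$ and numbers $c_1>\dots>c_m\ge0$ with the following property. Let $r_k=|P_k|+\dots+|P_m|$ and $r_{m+1}=0$. For all $W\subseteq P_k$,*
$$
c_k\theta^{-r_{k+1}}\big(\theta^{-|W|}-1\big)\le v(W)\le c_k\theta^{-r_k}\big(1-\theta^{|W|}\big).\tag{2}
$$

*Proof.* Suppose $P_1,\dots,P_{k-1}$ have been removed, leaving $r_k$ sources. Among the nonempty subsets $P$ of the remainder, maximize
$$
\frac{\theta^{r_k}v(P)}{1-\theta^{|P|}}.
$$
Let $c_k$ be the maximum and $P_k$ a largest maximizer. This gives the upper bound in (2), and
$$
v(P_k)=c_k(\theta^{-r_k}-\theta^{-r_{k+1}}).
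$$
Subtracting the upper bound for $P_k\setminus W$ gives the lower bound. If $c_{k+1}\ge c_k$, then $v(P_k\cup P_{k+1})\ge c_k(\theta^{-r_k}-\theta^{-r_{k+2}})$. The union would then be a larger maximizer, a contradiction. ∎

Write $c_B(i)=c_k$ for $i\in P_k$. Given a persistent rule, define
$$
c(i)=\max_{\ell:\,i\in B_\ell}c_{B_\ell}(i),\qquad M=\max_{i\in\xi}c(i),
$$
where an empty maximum is zero.

**Lemma 2.** *(i) The reward of the rule is at most $\mathbb EM$. (ii) Some persistent rule with $L$ pairwise disjoint groups has reward at least $\mathbb EM$.*

*Proof.* (i) Fix $\ell$, put $b=|B_\ell|$, and condition on $\eta=\xi\setminus B_\ell$. Let
$$
W=\{i\in B_\ell:\varphi(\eta\cup\{i\})=\ell\}.
$$
The conditional reward earned through group $\ell$ is $\theta^bv(W)$.

Apply Lemma 1 to $B_\ell$. Consider the event that $k$ is the first index for which $\xi$ meets $W\cap P_k$. It has probability at least $\theta^{b-r_k}(1-\theta^{|W\cap P_k|})$. On this event $M\ge c_k$, and persistence gives $\varphi(\xi)=\ell$. By the upper bound in (2),
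$$
\mathbb E\big[M\mathbf 1\{\varphi=\ell\}\mid\eta\big]\ge\sum_kc_k\theta^{b-r_k}\big(1-\theta^{|W\cap P_k|}\big)\ge\theta^bv(W).
$$
Averaging over $\eta$ and summing over $\ell$ proves (i).

(ii) Assign each source of $\bigcup_\ell B_\ell$ to one group attaining $c(i)$. This gives disjoint sets $Z_\ell\subseteq B_\ell$. Cut each $Z_\ell$ into *pieces* according to the value of $c$, and list all pieces in nonincreasing order of that value. The new rule selects the set $Z_\ell$ containing the first piece that meets $\xi$, and selects nothing if there is no such piece. This rule is persistent.

Consider a piece $P\subseteq Z_\ell$ with value $c$. Let $u$ be the number of sources in all earlier pieces, and $d$ the number in later pieces of $Z_\ell$. Winners from $P$ contribute $\theta^{u+|P|+d}v(P)$ to the reward.

The piece $P$ lies in one part $P_k$ of $B_\ell$, and the later pieces of $Z_\ell$ lie in later parts. Hence $d\le r_{k+1}$, and the lower bound in (2) gives
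$$
\theta^{u+|P|+d}v(P)\ge c\,\theta^u\big(1-\theta^{|P|}\big).
$$
The right side, summed over all pieces, equals $\mathbb EM$. ∎

**Lemma 3.** *Consider a persistent rule with disjoint groups, whose nonempty groups have sizes $z_1\le\dots\le z_m$. Use (1) with $k_j=z_1+\dots+z_{\min(j,m)}$. Then any set $J$ of sources contains the winner with probability at most $Q_{|J|}$.*

*Proof.* Assume $J\neq\emptyset$. Denote the groups by $Z_\ell$, and let $y_\ell=|J\cap Z_\ell|$. Apply Lemma 2(i) with $V=\mathbf 1_J$. Since $w/(1-\theta^w)$ increases with $w$, the function $c$ equals $(\varepsilon/\theta)y_\ell\theta^{z_\ell}/(1-\theta^{y_\ell})$ on $J\cap Z_\ell$ and vanishes elsewhere. Order the groups by decreasing value of $c$, writing $\prec$ for this order. With $\beta=\theta p_{|J|}/\varepsilon$, we obtain
$$
\Pr(\text{winner}\in J)-p_{|J|}|J|\le\frac\varepsilon\theta\sum_\ell y_\ell\Big(\theta^{z_\ell+\sum_{\ell'\prec\ell}y_{\ell'}}-\beta\Big).\tag{3}
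$$
The sum is convex in each real variable $y_\ell\in[0,z_\ell]$, so it is maximized with every $y_\ell\in\{0,z_\ell\}$. It is therefore at most the maximum of
$$
H=\sum_{i=1}^j s_i\big(\theta^{s_1+\dots+s_i}-\beta\big)
$$
over ordered lists of distinct groups, where $s_1,\dots,s_j$ are the listed sizes.

Because $s/(\theta^{-s}-1)$ is strictly decreasing,
$$
a\theta^a+(b-a)\theta^{a+b}>b\theta^b\qquad(0<a<b).\tag{4}
$$
By (4), exchanging adjacent sizes $b,a$ with $a<b$ increases $H$. A maximizing list is thus nondecreasing.

Suppose that it ends with size $b$ and omits a group of size $a<b$. We may replace the final $b$ by $a$, or insert $a$ just before it. Average these two options with weights $a/b$ and $1-a/b$. The $\beta$ term is unchanged, and the remaining term increases by (4). This contradicts maximality.

A maximizing list therefore has sizes $z_1,\dots,z_j$ for some $j\ge0$, and the right side of (3) is at most $Q_{k_j}-p_{|J|}k_j$. Since $p_i$ is nonincreasing, $Q_k-p_{|J|}k$ is largest at $k=|J|$. ∎

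**Theorem 1.** *For all $n,\varepsilon,K$ and $V_1\ge\dots\ge V_n\ge0$, the largest reward of any protocol is*
$$
\max_{0\le k_1\le\dots\le k_L\le n}\ \sum_{j=1}^L\varepsilon\theta^{k_j-1}\sum_{k_{j-1}<i\le k_j}V_i .
$$
*It is attained by splitting in order of value, and no persistent rule with $L$ groups exceeds it.*

*Proof.* By Lemma 2 we may assume that the groups are disjoint. With $V_{n+1}=0$, Lemma 3 bounds the reward by
$$
\sum_k(V_k-V_{k+1})Q_k=\sum_iV_ip_i .
$$
By (1), this is the reward of a splitting protocol. ∎

### B. Optimality for Any Network Size

**Theorem 2.** *Let $\Phi$ be a symmetric, coordinatewise nondecreasing function of the age vector. For all $n,\varepsilon,K$ and $T$, the cost $\mathbb E\sum_{t<T}\Phi(\mathbf A[t])$ is minimized by a policy that uses age splitting in every slot. Its level sizes may depend on $t$ and $\mathbf A[t]$.*

*Proof.* This is a Markov decision problem with finitely many actions. Let $F_t$ be the optimal cost from slot $t$ onward. It is symmetric, by relabeling the sources. It is also nondecreasing, by backward induction: under a fixed protocol the law of the winner does not depend on the ages, and given the winner, the age update is monotone.

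At state $\mathbf A$, let $\mathbf A^0$ be the next state if nobody wins, and $\mathbf A^i$ the next state if $i$ wins. An optimal action maximizes the reward for the values
$$
V_i=F_{t+1}(\mathbf A^0)-F_{t+1}(\mathbf A^i)\ge0 .
$$
If $A_i\ge A_j$, then $\mathbf A^i$ is coordinatewise at most a permutation of $\mathbf A^j$, so $V_i\ge V_j$. Theorem 1 now applies with the age ranking. ∎

Besides the average age, this covers the maximum age and the number of deadline violations.

To compute average ages, let $N_s(k)$ be the number of sources that win none of the slots $s,\dots,s+k-1$. Then
$$
\sum_iA_i[t]=\sum_{k=0}^tN_{t-k}(k).\tag{5}
$$

**Lemma 4.** *Age splitting with fixed level sizes and $k_L\ge1$ has*
$$
\Delta=\frac1n\sum_{k=1}^n\frac{k}{Q_k}.
$$

*Proof.* The sources counted by $N_s(\cdot)$ always occupy the first ranks. Hence $N_s(\cdot)$ is a Markov chain that starts at $n$ and moves from $k$ to $k-1$ with probability $Q_k$. It spends $1/Q_k$ slots at $k$ on average. Take expectations in (5) and let $t\to\infty$. ∎

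### C. Optimal Average AoI for Large Networks

For $0=x_0\le x_1\le\dots\le x_L$, let $\Pi_x$ be the continuous function with $\Pi_x(0)=0$, slope $e^{-x_j}$ on $(x_{j-1},x_j)$, and slope zero beyond $x_L$. It is concave, and its final value is
$$
S(x)=\sum_{j=1}^L(x_j-x_{j-1})e^{-x_j}.
$$
With $x_j=\lambda k_j$, equation (1) gives exactly
$$
Q_k=\gamma\,\Pi_x(\lambda k),\qquad \gamma=\frac{e^\lambda-1}{\lambda}\in[1,1/\theta].\tag{6}
$$
The maximizer in the next lemma is the one found in [8].

**Lemma 5.** *The maximum of $S$ is $q_L$. It is attained at the point $x^\infty$ with increments $b_j=1-q_{L-j}\in(0,1]$. The Hessian there is negative definite, and the supremum of $S$ outside any neighborhood of $x^\infty$ is less than $q_L$.*

*Proof.* In terms of the increments,
$$
S_L(b_1,\dots,b_L)=e^{-b_1}\big(b_1+S_{L-1}(b_2,\dots,b_L)\big).
$$
Therefore
$$
q_L-S_L=\big[q_L-e^{-b_1}(b_1+q_{L-1})\big]+e^{-b_1}(q_{L-1}-S_{L-1}).
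$$
The bracket vanishes at $b_1=1-q_{L-1}$, has positive second derivative there, and increases as $b_1$ moves away from this point. All claims follow by induction. ∎

**Theorem 3.** *For all $n,\varepsilon$ and $K$,*
$$
\Delta^*\ge\frac{(1-\varepsilon)n}{2q_L}.
$$
*If $K$ is fixed, $\varepsilon\to0$ and $n\varepsilon\to\infty$, then*
$$
\lim_{n\to\infty}\frac{\Delta^*}{n}=\frac1{2q_L}.
$$

*Proof.* By Theorem 1 with $V\equiv1$, together with (6) and Lemma 5, every protocol succeeds with probability at most $q=q_L/\theta$. Hence $\mathbb EN_s(k)\ge(n-kq)^+$, and (5) gives $\Delta\ge n/(2q)$. This last step is the throughput bound used in [1], [4].

For achievability, fix $x$ with $x_L>0$. Take $k_j=\min(n,\lfloor x_j/\lambda\rfloor)$ and $x'_j=\lambda k_j$. Lemma 4 and (6) give
$$
\frac\Delta n=\frac1{\gamma(n\lambda)^2}\sum_{k=1}^n\lambda\,\frac{\lambda k}{\Pi_{x'}(\lambda k)}.\tag{7}
$$
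The ratio $z/\Pi_{x'}(z)$ is at most $e^{x_L}$ for $z\le x'_L$, and equals $z/S(x')$ afterwards. Since $n\lambda\to\infty$ and $x'\to x$, the expression (7) tends to $1/(2S(x))$. Choose $x=x^\infty$. ∎

MiSTA operates with $\varepsilon=\alpha/n$. In this regime a source waits of order $n$ slots to become ready, so throughput alone does not determine the age. Define
$$
D(x)=\int_0^\alpha\frac{z\,dz}{\Pi_x(z)},\qquad \delta_L(\alpha)=\frac1{\alpha^2}\min_{0\le x_1\le\dots\le x_L\le\alpha}D(x).
$$
The minimum exists by compactness and Fatou's lemma.

**Theorem 4.** *Fix $K$ and let $n\varepsilon\to\alpha\in(0,\infty)$. Age splitting with suitable fixed level sizes achieves $\Delta/n\to\delta_L(\alpha)$. Moreover, there is a finite $\alpha_0(K)$ such that, for every $\alpha\ge\alpha_0(K)$,*
$$
\lim_{n\to\infty}\frac{\Delta^*}{n}=\delta_L(\alpha).
$$

*Proof.* By bounded convergence, (7) tends to $D(x)/\alpha^2$, which proves the first claim. The converse is proved in the Appendix. ∎

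### D. The Mini Slot Feedback of MiSTA

In MiSTA, a source that beacons alone receives a private acknowledgment, and there is no other mini slot feedback. A general protocol for this model specifies who beacons, who sends data if acknowledged, and who sends data if not.

**Proposition 1.** *For $K=1$, the maximum reward in Theorem 1, and Theorems 2–4, remain valid under this feedback.*

*Proof.* Splitting can be implemented as follows. Ready sources of rank at most $k_2$ beacon. An acknowledged source sends data, and an unacknowledged one does so only if its rank is at most $k_1$. The winning probabilities are those of (1).

Conversely, consider any protocol. Let $B$ be the set of sources that send data when ready and unacknowledged. Let $Y$ be the set of beaconing sources outside $B$, and $X$ the set of beaconing sources in $B$ that stay silent when acknowledged. Put $b=|B|$ and $r=|Y|$. Given that it is ready, a source wins with probability at most:

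- $\theta^{b+r-1}$, if it lies in $Y$;
- $\theta^{b-1}(1-\theta^r)$, if it lies in $X$;
- $\theta^{b-1}(1+|X|\varepsilon\theta^{r-1})$, if it lies in $B\setminus X$.

In the last case, the second term accounts for a lone beacon from $X$. No other source can win.

Now select a set $B'$ if it contains a ready source, and select $Y$ otherwise. Take $B'=B\setminus X$ with probability $\theta^r$, and $B'=B$ otherwise. Since $\theta^{-|X|}\ge1+|X|\varepsilon/\theta$, this mixture of persistent rules meets or exceeds all three bounds. The maximum reward is therefore that of Theorem 1. The later proofs depend on the feedback model only through this maximum and (1). ∎

An optimal policy thus has the same two stages as MiSTA, but it replaces the second coin toss by a second threshold on the age rank.

### E. Attaining the Limit with One Broadcast Bit

Ranks are not needed in the regime of Theorem 3. As observed in [5], a broadcast success bit lets every source count the active sources.

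**Proposition 2.** *The limit in Theorem 3 is attained by a distributed policy in which each source uses only its own age, the mini slot feedback, and the success bits of past data slots.*

*Proof.* Let $x=x^\infty$, with increments $b_j$. Choose $m_0=o(n)$ such that $m_0\ge x_L/\varepsilon$ and $m_0/\sqrt n\to\infty$. Put
$$
G=\big\lfloor(n-2m_0)e^{-1/m_0}/q_L\big\rfloor .
$$
Call a source active if its age exceeds $G$. For $t\ge G$, the number $m[t]$ of active sources is $n$ minus the number of successes in the last $G$ slots.

Let $\hat m=\max(m[t],m_0)$. A ready active source joins level $j$ with probability $(e^{-x_{j-1}/\hat m}-e^{-x_j/\hat m})/\varepsilon$. These probabilities sum to at most one. The first occupied level is found as before. Each active source wins with probability
$$
\sum_j\big(e^{b_j/\hat m}-1\big)e^{-x_jm[t]/\hat m}\ge\frac{q_L}{\hat m}\ge\frac{q_L}{n}.
$$
The slot therefore succeeds with probability at least $q_L$ if $m[t]\ge m_0$. By Lemma 5, it always succeeds with probability at most $e^{1/m_0}q_L$.

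Azuma's inequality gives $\Pr(m[t]<m_0)\le e^{-m_0^2/(2G)}=o(1)$ for $t\geq G$. It follows that $\mathbb Em[t]=o(n)$, uniformly in $t\ge2G$. Finally,
$$
\mathbb E\sum_iA_i[t]\le e^{1/m_0}q_L\frac{G(G+1)}2+G\,\mathbb Em[t]+\sum_{k=0}^t\Big(1-\frac{q_L}n\Big)^k\mathbb Em[t-k].
$$
The first term covers the passive sources, since an age $a\le G$ requires a success in slot $t-a$. The last term covers the excess of the active ages over $G$. For large $t$, the total is at most $n^2/(2q_L)+o(n^2)$. ∎

## IV. An Extension to Collision Detection

Suppose now that each mini slot is publicly reported as idle, success or collision. This feedback can simulate private acknowledgments as well as busy/idle sensing.

**Proposition 3.** *With $K$ such mini slots, every policy satisfies*
$$
\Delta\ge\frac{(1-\varepsilon)n}{2(1-2^{-K-1})}\ge\frac{(1-\varepsilon)n}{2q_{2^{K+2}}}.
$$

*Proof.* We use the standard device of comparing two independent executions. Write $\xi=\xi'\cup\xi''$, where $\xi'$ and $\xi''$ are independent and include each source independently with probability $1-\sqrt\theta$. Run the protocol on each of these sets, reporting every busy mini slot as a collision. Record whether each mini slot and the data slot are busy. The two records are independent and identically distributed strings of $K+1$ bits, so they agree with probability at least $2^{-K-1}$.

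If the actual run on $\xi$ succeeds, it has a first stage at which exactly one source emits. Suppose that this source belongs to only one of $\xi'$ and $\xi''$. If the records agree before that stage, they both follow the actual run, and they differ at that stage. So the records differ in every case.

Given $\xi$, the source belongs to both sets with probability $(1-\sqrt\theta)^2/\varepsilon\le\varepsilon$. Hence
$$
(1-\varepsilon)\Pr(\text{success})\le1-2^{-K-1},
$$
and (5) gives the first inequality.

For the second, $g_L=1-q_L$ satisfies $g_L=1-e^{-g_{L-1}}$. Thus $1/g_L\ge1/g_{L-1}+1/2$, and $g_L\le2/(L+2)$. ∎

## V. Numerical Results and Discussion

Table I evaluates Theorem 3.

| $K$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Throughput $q_{2^K}$ | 0.3679 | 0.5315 | 0.6879 | 0.8110 | 0.8935 | 0.9428 | 0.9702 |
| $\lim\Delta^*/n$ | 1.3591 | 0.9408 | 0.7268 | 0.6166 | 0.5596 | 0.5303 | 0.5153 |

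*Table I: Optimal throughput and AoI when $\varepsilon\to0$ and $n\varepsilon\to\infty$.*

Up to rounding, the entry for $K=1$ is the constant derived in [1] as a lower bound for MiSTA. It is in fact the optimum over all policies with one mini slot in this model, and it is attained. Five sensing mini slots match the value reported in [1] for 32 mini slots.

At the attempt probability $\varepsilon=10/n$ used by MiSTA, evaluating $D(x^\infty)$ gives $\delta_2(10)<0.954$, compared with $0.9641$ for MiSTA. Age splitting uses rank information to obtain this gain.

Ages have been measured in slots. If a mini slot lasts a fraction $\rho$ of a data slot, the last row of Table I is multiplied by $1+K\rho$ to express them in data slots. For $\rho=0.01$, the best choice is $K=7$, which gives about $0.543n$.

## VI. Conclusion

For bufferless sources with a common readiness probability and busy/idle mini slots, a binary search over age levels is optimal at every network size. This yields the exact scaling of the minimum AoI for any fixed number of mini slots, provided that $\varepsilon\to0$ and $n\varepsilon$ tends to infinity or to a sufficiently large constant.

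The constant $\alpha_0(K)$ has not been evaluated, and we have not shown that fixed level sizes suffice below it. The exact optimum with collision detection and the case of buffered sources also remain open.

## Appendix: Converse Part of Theorem 4

By Theorem 2, over any finite horizon it suffices to consider age splitting with state-dependent boundaries $x[t]=\lambda(k_1[t],\dots,k_L[t])$. We show that a fluctuation of size $d$ in these boundaries costs order $\alpha^2d^2$ and gains at most order $\alpha d^2$. Positive constants $c,C$ depend only on $L$, and $\alpha$ is taken large.

**1) The reference trajectory.** Let $x^*$ minimize $D$. Since
$$
\frac{\alpha^2}{2S(x^*)}\le D(x^*)\le D(x^\infty)\le\frac{\alpha^2}{2q_L}+C,
$$
Lemma 5 gives $x^*\to x^\infty$ as $\alpha\to\infty$. For large $\alpha$, therefore, $x^*$ is an interior point and $\nabla D(x^*)=0$.

Put $h_j(x)=e^{-x_j}$ for $j\le L$ and $h_{L+1}=0$, and define
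$$
I_j(x)=\sum_{i<j}(x_i-x_{i-1})\big(e^{-x_i}-h_j(x)\big).
$$
These smooth functions take values in $[0,1]$, with $I_1=0$ and $I_{L+1}=S$. By concavity,
$$
\Pi_x(z)\le h_j(x)z+I_j(x),\tag{8}
$$
with equality for $x_{j-1}\le z\le x_j$, where $x_{L+1}=\infty$.

Let $z^*$ solve $\dot z^*=-\Pi_{x^*}(z^*)$ with $z^*(0)=\alpha$. Then $\int_0^\infty z^*=D(x^*)$. Let $j(a)$ be the index for which $z^*(a)\in(x^*_{j-1},x^*_j]$, and put $h^*(a)=h_{j(a)}(x^*)$. Let $a_0$ and $a_1$ be the times at which $z^*$ reaches $x_L^*$ and $x_1^*$. Then $a_1\le C\alpha$ and $a_1-a_0\le C$, and $z^*$ decays exponentially after $a_1$.

**2) The cost of a deviation.** Define $\psi=z^*/\Pi_{x^*}(z^*)$ and
$$
\Lambda(x)=\int_0^\infty\psi(a)\big[h_{j(a)}(x)z^*(a)+I_{j(a)}(x)\big]\,da .
$$
Changing variables to $z=z^*(a)$ gives $\nabla\Lambda(x^*)=-\nabla D(x^*)=0$.

The part of the integral over $[0,a_0]$ is $\kappa S(x)$, where
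$$
\kappa=\frac{\alpha^2-(x_L^*)^2}{2S(x^*)^2}.
$$
The remainder is a linear combination of the $h_j$ and $I_j$ with bounded coefficients. Thus $\Lambda/\kappa\to S$ as $\alpha\to\infty$, both uniformly and in $C^2$ near $x^\infty$.

By Lemma 5, $\Lambda/\kappa$ is strongly concave on a fixed ball around $x^\infty$, and outside this ball it lies a fixed amount below its value at $x^*$. Hence
$$
\Lambda(x^*)-\Lambda(x)\ge c\alpha^2\min(|x-x^*|,1)^2\quad\text{for all }x.\tag{9}
$$

**3) A comparison equation.** Fix $R>a_1$, and choose $s$ uniformly from $\{0,\dots,T-1\}$, independently of the network. Let
$$
z(a)=\lambda N_s(\lfloor a/\lambda\rfloor),\qquad X(a)=x[s+\lfloor a/\lambda\rfloor].
$$
By (5), the average age over $T+\lceil R/\lambda\rceil$ slots, divided by $n$, is at least
$$
\frac{1-o_T(1)}{(n\lambda)^2}\,\mathbb E\int_0^Rz(a)\,da.\tag{10}
$$
Here and below, $o_T(1)$ vanishes as $T\to\infty$, uniformly over policies.

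Put $h(a)=h_{j(a)}(X(a))$ and $I(a)=I_{j(a)}(X(a))$. Let $y$ solve
$$
\dot y=-hy-I,\qquad y(0)=\alpha .
$$
By (6) and (8), $z_k=\lambda N_s(k)$ drops by $\lambda$ with conditional probability at most $h(k\lambda)z_k+I(k\lambda)+\gamma-1$. Let $\mathcal M_k$ be the martingale formed by summing the centered drops. Then $z'_k=z_k+\mathcal M_k$ satisfies
$$
z'_{k+1}\ge\big(1-\lambda h(k\lambda)\big)z'_k-\lambda I(k\lambda)-\lambda\big(\gamma-1+|\mathcal M_k|\big).
$$
For large $n$, the first coefficient lies in $[0,1]$. Induction then shows that, for $k\le R/\lambda$, $z_k$ is at least the Euler approximation of $y$ minus
$$
|n\lambda-\alpha|+R(\gamma-1)+(R+1)\max_{k\le R/\lambda}|\mathcal M_k| .
$$
Doob's inequality bounds the expectation of this maximum by $2\sqrt{R\lambda}$. The Euler error is $O(\lambda)$, since $h$ and $I$ are constant on all but $L$ of the steps. As $z\ge0$,
$$
\mathbb E\int_0^Rz\ge\mathbb E\int_0^Ry^+-o_n(1),\tag{11}
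$$
where $o_n(1)$ vanishes as $n\to\infty$, uniformly in $T$ and the policy.

**4) Linearization.** Put
$$
u=h-h^*,\qquad w=I-I_{j(a)}(x^*),\qquad d(a)=\min(|X(a)-x^*|,1).
$$
Then $|u|,|w|\le Cd$. Also $u=0$ before $a_0$, and $w=0$ after $a_1$.

The difference $f=y-z^*$ satisfies $\dot f=-hf-(uz^*+w)$. Since $h\ge0$, on $[0,a_1]$ we have
$$
|f|\le\mathcal E:=\int_0^{a_1}|uz^*+w|\le C\int_0^{a_1}d .
$$
For $a>a_1$, we have $y^+(a)=y^+(a_1)\exp(-\int_{a_1}^ah)$. Using $e^{-v}\ge1-v$ and $|y^+(a_1)-x_1^*|\le\mathcal E$ gives
$$
y^+(a)\ge\frac{z^*(a)}{x_1^*}\Big[x_1^*+f(a_1)-x_1^*\int_{a_1}^au-\mathcal E\int_{a_1}^a|u|\Big].
$$
Consequently $y^+\ge z^*+\tilde f$ on $[0,R]$, where
$$
\dot{\tilde f}=-h^*\tilde f-(uz^*+w)-r,\qquad\tilde f(0)=0 .
$$
Here $r=uf$ before $a_1$, and $r=\mathcal E|u|z^*/x_1^*$ afterwards. In both ranges, $|r|\le C\mathcal E|u|z^*$.

The function $\Pi_{x^*}(z^*)$ solves the homogeneous equation, and its integral over $[a,R]$ is $z^*(a)-z^*(R)$. Variation of constants therefore yields
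$$
\int_0^Ry^+\ge\int_0^Rz^*-\int_0^R\psi_R\,(uz^*+w+r),\tag{12}
$$
where $\psi_R=(z^*-z^*(R))/\Pi_{x^*}(z^*)$ increases to $\psi$ as $R\to\infty$.

**5) Averaging.** Since $s$ is uniform, for $a\le R$ the law of $X(a)$ is within $o_T(1)$ of that of $X(0)$ in total variation. Let $\bar d^{\,2}=\mathbb E\,d(0)^2$. By (9) and dominated convergence,
$$
-\mathbb E\int_0^R\psi_R\,(uz^*+w)\ge c\alpha^2\bar d^{\,2}-o_R(1)-o_T(1),
$$
where $o_R(1)$ vanishes as $R\to\infty$ and does not depend on $n$, $T$ or the policy.

On $[a_0,\infty)$ we have $\psi\le C$ and $\int z^*\le C$. The Cauchy–Schwarz inequality gives
$$
\mathbb E\int_0^R\psi_R|r|\le C\int_{a_0}^R\!\int_0^{a_1}z^*(a)\,\mathbb E[d(a)d(a')]\,da'\,da\le C\alpha\bar d^{\,2}+o_T(1).
$$
Substituting both bounds in (12),
$$
\mathbb E\int_0^Ry^+\ge D(x^*)+(c\alpha^2-C\alpha)\bar d^{\,2}-o_R(1)-o_T(1).
$$
The middle term is nonnegative once $\alpha\ge C/c$. Combine this with (10) and (11), and let $T$, then $n$, then $R$ tend to infinity. We obtain
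$$
\liminf_{n\to\infty}\frac{\Delta^*}{n}\ge\frac{D(x^*)}{\alpha^2}=\delta_L(\alpha).\qquad∎
$$
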